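\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{A short convergence proof for the\\ trilevel stochastic gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trilevel optimization problems have begun to appear in machine learning, and Giovannelli, Kent, and Vicente introduced the trilevel stochastic gradient~(TSG) method to solve them. Their main theorem bounds the average expected squared gradient norm by $\cO(J/\sqrt I)$, where $I$, $J$, and $K$ count the upper-, middle-, and lower-level iterations and $K$ is at least of order $J^3I$. We give a short and self-contained proof. When errors are measured by optimality gaps instead of distances, one descent inequality covers all three levels, and the theorem follows by applying it once per level. For the same algorithm and step sizes, the proof gives the better bound $\cO(1/\sqrt I)$ as soon as $J$ and $K$ exceed fixed constants. We also relax a hypothesis of the original theorem that is incompatible with the others, and we show how the constants in its threshold on $J$ can be chosen.
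\end{abstract}

\section{Introduction}

In multi-level optimization, some of the variables are required to solve a chain of nested sub-problems. Three levels arise, for instance, when hyperparameters are tuned for a model that is trained against an adversary~\cite{Sato,GKV}. We study the unconstrained trilevel optimization~(TLO) problem
\begin{equation}\label{prob}\tag*{TLO}
\begin{split}
\min_{x\in\R^n,\,y\in\R^m,\,z\in\R^t}~~ & f_1(x,y,z)\\
\text{s.t.}~~ & y,z\in\argmin_{y\in\R^m,\,z\in\R^t}~ f_2(x,y,z)\\
&\qquad\text{s.t.}~~ z\in\argmin_{z\in\R^t}~ f_3(x,y,z).
\end{split}
\end{equation}
The variables $x$, $y$, and $z$ belong to the upper level~(UL), the middle level~(ML), and the lower level~(LL), respectively. The ML and LL problems will be strongly convex, while no convexity is required at the UL. Our subject is the convergence theorem for the TSG method, due to Giovannelli, Kent, and Vicente~\cite[Theorem~3.1]{GKV}.

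\subsection{Convergence proofs in the literature}

Stochastic methods for nested problems are usually analyzed through the squared distance from each inner iterate to the corresponding solution (see, e.g.,~\cite{GW}). Since that solution moves with the outer variables, its drift has to be controlled. The authors of~\cite{CSY} did so for bilevel problems by using the Lipschitz continuity of the Jacobian of the solution map. The proof in~\cite{GKV} carries this approach over to three levels. It tracks three squared distances and relies on four descent and error lemmas, six lemmas on bias and variance, and thirteen Lipschitz estimates. The proofs of those estimates are deferred to the thesis~\cite{Kent}, which we have not seen. A variant with different step sizes, rate $\cO(1/\sqrt I)$, and $K$ of order $J^4I$ is attributed to that thesis in~\cite[Remark~3.1]{GKV}. We know of no other analysis of TSG.

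The closest general results concern stochastic approximation with several coupled sequences, each updated once per iteration. The authors of~\cite{SC} proved an $\cO(1/\sqrt I)$ rate for such schemes, again through the smoothness of the solution maps. The authors of~\cite{HWML} removed that requirement by means of auxiliary sequences and weighted sums over the past trajectory. These results make it natural to expect that TSG needs only boundedly many inner iterations, although they are not stated for nested loops.

\textbf{Optimality gaps as Lyapunov functions.} The idea of measuring the inner error in function values is not ours. We take it from the analyses of stochastic gradient descent ascent in~\cite{YKH,YOLH}, and it has also been used for bilevel problems under the Polyak--{\L}ojasiewicz condition~\cite{Huang,XLC}. Our one-step estimate is a variant of the standard descent inequality for stochastic gradients~\cite{GL}, in the biased form found in~\cite{AS}.

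\subsection{Contributions of this paper}

We attach to each level the sum of its own optimality gap and the gaps of the levels below it. This sum is a smooth nonnegative function, and an update at that level is a biased stochastic gradient step on it, with the bias controlled by the lower gaps. As a result, one inequality (Lemma~\ref{lem:step}) describes every update of TSG. There is no separate analysis of drift, no use of the smoothness of the Jacobians of the solution maps, and no Lyapunov weight to tune. The Lipschitz, bias, and variance bounds are obtained together (Lemma~\ref{lem:dir}), from the fact that they are preserved under sums and independent products.

The proof uses only the implicit function theorem and elementary inequalities. It removes the factor $J$ from the rate of~\cite[Theorem~3.1]{GKV} and replaces the lower bound of order $J^3I$ on $K$ by a constant.

\section{Trilevel optimization}

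Let $z(x,y)$ minimize $f_3(x,y,\cdot)$, let $\bar f(x,y):=f_2(x,y,z(x,y))$, and let $y(x)$ minimize $\bar f(x,\cdot)$. With $z(x):=z(x,y(x))$, problem~\ref{prob} amounts to minimizing
\[
f(x):=f_1(x,y(x),z(x)).
\]
The method of~\cite{GKV} is built on three adjoint formulas, which we regard as functions of an arbitrary point $w=(x,y,z)$:
\begin{equation}\label{eq:G}
\begin{aligned}
G_1&:=\nabla_xf_1-\nabla^2_{xz}f_3\,A\,\nabla_zf_1-H_x^\top B\,\big(\nabla_yf_1-\nabla^2_{yz}f_3\,A\,\nabla_zf_1\big),\\
G_2&:=\nabla_yf_2-\nabla^2_{yz}f_3\,A\,\nabla_zf_2,\\
G_3&:=\nabla_zf_3.
\end{aligned}
\end{equation}
Here $A:=[\nabla^2_{zz}f_3]^{-1}$ and $B:=H_y^{-1}$. For $u\in\{x,y\}$, we set $Z_u:=-A\nabla^2_{zu}f_3$ and
\begin{equation}\label{eq:H}
\begin{aligned}
H_u:={}&\nabla^2_{yu}f_2+\nabla^2_{yz}f_2\,Z_u-\nabla^2_{yz}f_3\,A\,\big(\nabla^2_{zu}f_2+\nabla^2_{zz}f_2\,Z_u\big)\\
&-\Big[\nabla^3_{yzu}f_3+\nabla^3_{yzz}f_3\,Z_u-\nabla^2_{yz}f_3\,A\,\big(\nabla^3_{zzu}f_3+\nabla^3_{zzz}f_3\,Z_u\big)\Big]A\,\nabla_zf_2,
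\end{aligned}
\end{equation}
where $Z_u$ acts on the last index of each tensor and $A\nabla_zf_2$ acts on the middle one. The matrix $H_u$ is denoted by $\nabla^2_{yu}\bar f(x,y,z)$ in~\cite{GKV}. When the inner problems are solved exactly, these formulas give the true gradients (see Appendix~\ref{app:adjoint}):
\begin{equation}\label{eq:exact}
G_1(x,y(x),z(x))=\nabla f(x),\qquad G_2(x,y,z(x,y))=\nabla_y\bar f(x,y).
\end{equation}

\subsection{The trilevel stochastic gradient method}

For $\ell=1,2,3$, the stochastic direction $g_\ell$ is obtained from $G_\ell$ by replacing each derivative and each inverse in~\eqref{eq:G}--\eqref{eq:H} with a stochastic estimate. Directions are always evaluated at the current point. An \emph{LL cycle} consists of $K$ consecutive updates $z\leftarrow z-\gamma g_3$. Algorithm~\ref{alg} restates Algorithms~1--3 of~\cite{GKV} in these terms.

\begin{algorithm}[H]
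\caption{Trilevel Stochastic Gradient (TSG)}\label{alg}
\textbf{Input:} Initial $w^0=(x^0,y^0,z^0)$, step sizes $\alpha,\beta,\gamma\in(0,1]$, positive integers $I,J,K$.\\
\textbf{For} $i=0,1,\dots,I-1$ \textbf{do}\\
\hspace*{2em}\textbf{1.} (\emph{ML cycle}) Repeat $J$ times: run an LL cycle, then update $y\leftarrow y-\beta g_2$.\\
\hspace*{2em}\textbf{2.} Run one more LL cycle.\\
\hspace*{2em}\textbf{3.} Update $x\leftarrow x-\alpha g_1$, and call the new point $w^{i+1}=(x^{i+1},y^{i+1},z^{i+1})$.
\end{algorithm}

\section{Convergence analysis of the TSG method}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor. A superscript $\xi$ marks a stochastic estimate, and $\theta:=\alpha\beta\gamma$. Constants never depend on $I$, $J$, $K$, or the current point, and $C$ denotes a constant that may change from line to line.

\subsection{Assumptions on the trilevel problem}

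The first two assumptions concern the objective functions and correspond to Assumptions~3.1--3.3 of~\cite{GKV}.

\begin{assumption}[Smoothness]\label{as:smooth}
The functions $f_1$, $f_2$, and $f_3$ are of class $C^1$, $C^2$, and $C^3$, respectively. The maps $f_1$, $\nabla f_1$, $\nabla f_2$, $\nabla^2f_2$, $\nabla f_3$, $\nabla^2f_3$, and $\nabla^3f_3$ are Lipschitz, and $\nabla_zf_2$ is bounded.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:convex}
The function $f_3$ is $\mu_z$-strongly convex in $z$, and $\bar f$ is $\mu_y$-strongly convex in $y$, with $\mu_z,\mu_y>0$.
\end{assumption}

Assumption~\ref{as:smooth} is weaker than its counterpart in~\cite{GKV}, which requires $f_2$ itself to be Lipschitz. That requirement cannot be met: since $z(x,y)$ is Lipschitz, $\bar f(x,\cdot)$ would be both Lipschitz and strongly convex on $\R^m$. We keep only the bound on $\nabla_zf_2$, so that nothing below rests on this contradiction.

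The next two assumptions concern the estimates and correspond to Assumptions~3.4--3.6 of~\cite{GKV}.

\begin{assumption}[Stochastic derivatives]\label{as:noise}
The estimates of $\nabla f_1$, $\nabla f_2$, $\nabla^2f_2$, $\nabla f_3$, $\nabla^2f_3$, and $\nabla^3f_3$ are unbiased, with uniformly bounded variances. Each update uses fresh samples, and the factors of each product in $g_1$ and $g_2$ are sampled independently.
\end{assumption}

\begin{assumption}[Inverted stochastic Hessians]\label{as:inv}
There are constants $b_{zz}$, $b_{yy}$, $W_{zz}$, and $W_{yy}$ such that, at every point, the inverse $B$ exists and
\[
\|A^\xi\|\le b_{zz},\qquad \|B^\xi\|\le b_{yy},\qquad \|\E[A^\xi]-A\|\le W_{zz}\theta,\qquad \|\E[B^\xi]-B\|\le W_{yy}\theta.
\]
\end{assumption}

The last sentence of Assumption~\ref{as:noise} spells out the independence hypothesis of~\cite{GKV} as it is used in Appendix~D of that paper, where expectations of products are factored. Finally, the telescoping step in~\cite[Appendix~C.5]{GKV} uses a lower bound on the objective. We state it explicitly, since the example $f_1=x$ shows that it is needed.

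\begin{assumption}[Lower bound]\label{as:lower}
The value $f_*:=\inf_x f(x)$ is finite.
\end{assumption}

These five assumptions are consistent. They hold for $f_1=\cos(x+y+z)$, $f_2=(y-x)^2+\sin z$, and $f_3=\frac12(z-y)^2$, with Gaussian noise in the gradients and exact higher derivatives.

\subsection{Convergence of the TSG method}

We use the step sizes of~\cite[Theorem~3.1]{GKV}, namely
\begin{equation}\label{eq:steps}
\alpha=\frac1{\sqrt I},\qquad \beta=\frac{\alpha}{\sqrt J},\qquad \gamma=\frac{\beta}{\sqrt K}.
\end{equation}
In the following theorem, $L\ge1$ is the constant of Lemma~\ref{lem:dir}, which depends only on the constants in the assumptions, and $V_1(w^0)$ is the sum of the three initial optimality gaps. The argument is outlined in Appendix~\ref{app:discussion} and carried out in Appendix~\ref{app:proofs}.

\begin{theorem}[Convergence of TSG for nonconvex $f$]\label{th:main}
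Let Assumptions~\ref{as:smooth}--\ref{as:lower} hold, and run Algorithm~\ref{alg} with the step sizes~\eqref{eq:steps}. For all
\[
I\ge1,\qquad J\ge J_0:=\Big(\frac{3L}{\mu_y}\Big)^2,\qquad K\ge K_0:=\Big(\frac{3L+\mu_y}{\mu_z}\Big)^2,
\]
the iterates satisfy
\begin{equation}\label{eq:rate}
\frac1I\sum_{i=0}^{I-1}\E\big[\|\nabla f(x^i)\|^2\big]\;\le\;\frac{2V_1(w^0)+18L^2}{\sqrt I}.
\end{equation}
\end{theorem}

The original theorem is stated for $J\ge\varsigma$, $I\ge\varpi$, and $K\ge\Xi(I,J)$, with thresholds defined in~\cite[(C.52), (C.54), (C.56)]{GKV}. From those definitions we need only that
\begin{equation}\label{eq:thresholds}
\Xi(I,J)\ge IJ,\qquad \varsigma=\frac{\big(L_{F_{yz}}^2+8L_y^2+L_{\nabla y}\zeta/2\big)^2}{\Gamma^2},\qquad \zeta>0,\qquad 0<\Gamma<2\mu_y.
\end{equation}
Here $L_{F_{yz}}$, $L_y$, and $L_{\nabla y}$ are Lipschitz constants of $G_1$ in $(y,z)$, of $y(\cdot)$, and of the Jacobian of $y(\cdot)$, respectively. They are introduced by an existence statement~\cite[Proposition~E.2]{GKV}, without values, and any larger numbers serve equally well.

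\begin{corollary}[Theorem 3.1 of \cite{GKV}]\label{cor}
Let Assumptions~\ref{as:smooth}--\ref{as:lower} hold, use the step sizes~\eqref{eq:steps}, and fix the Lipschitz constant $L_{F_{yz}}$ so that $L_{F_{yz}}^2\ge6L$. Then, uniformly over $J\ge\varsigma$, $I\ge\varpi$, and $K\ge\Xi(I,J)$, the left-hand side of~\eqref{eq:rate} is $\cO(1/\sqrt I)$, and in particular $\cO(J/\sqrt I)$.
\end{corollary}

\begin{remark}
Some choice of constants is unavoidable. Under Assumptions~\ref{as:smooth}--\ref{as:lower}, the $\cO(J/\sqrt I)$ bound can fail if $\varsigma$ is evaluated with arbitrary valid Lipschitz constants (Example~\ref{ex}). It does hold if $L_y$ is the value given by the implicit function theorem and $L_{F_{yz}}$ also accounts for the dependence of $z(x,y)$ on $y$ (Proposition~\ref{prop:explicit}). Neither fact is needed to prove Theorem~\ref{th:main} or Corollary~\ref{cor}.
\end{remark}

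\section{Conclusion}

The convergence of TSG follows from one descent inequality applied to three nested sums of optimality gaps. The argument also shows that the LL effort per iteration need not grow with $I$. To bring the left-hand side of~\eqref{eq:rate} below $\epsilon$, a total of $\cO(\epsilon^{-2})$ updates suffices, whereas the conditions of~\cite{GKV} lead to order $\epsilon^{-4}$. This count leaves out the samples needed to meet the bias bounds of Assumption~\ref{as:inv}. Like the original result, ours is limited to unconstrained problems with strongly convex ML and LL objectives.

\appendix
\bigskip
\noindent\textbf{\large Technical Appendices}

\section{Derivation of the adjoint gradients}\label{app:adjoint}

This appendix records standard facts about a parametric strongly convex problem and applies them to the LL and ML problems.

\begin{proposition}[Solution map and optimality gap]\label{prop:gap}
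Let $h(u,v)$ be a $C^2$ function that has a Lipschitz gradient and is $\mu$-strongly convex in $v$. Let $v(u)$ minimize $h(u,\cdot)$, and set $\phi(u,v):=h(u,v)-h(u,v(u))$. Then $v(\cdot)$ is $C^1$ and Lipschitz, with Jacobian $-[\nabla^2_{vv}h]^{-1}\nabla^2_{vu}h$ evaluated at $(u,v(u))$. Moreover, $\nabla\phi$ is Lipschitz and
\begin{equation}\label{eq:gap}
\frac\mu2\|v-v(u)\|^2\;\le\;\phi(u,v)\;\le\;\frac1{2\mu}\|\nabla_v\phi(u,v)\|^2.
\end{equation}
\end{proposition}

\begin{proof}
The implicit function theorem, applied to $\nabla_vh(u,v(u))=0$, gives the Jacobian. It is bounded because $\nabla^2h$ is bounded and $\|[\nabla^2_{vv}h]^{-1}\|\le1/\mu$. By the same equation, the gradient of $u\mapsto h(u,v(u))$ is $\nabla_uh(u,v(u))$, so $\nabla\phi$ is Lipschitz. Strong convexity states that
\[
h(u,b)-h(u,a)\ge\nabla_vh(u,a)^\top(b-a)+\frac\mu2\|b-a\|^2.
\]
Taking $(a,b)=(v(u),v)$ gives the first inequality in~\eqref{eq:gap}. Taking $(a,b)=(v,v(u))$ gives the second, since the right-hand side above is at least $-\|\nabla_vh(u,a)\|^2/(2\mu)$.
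\end{proof}

We will also use that, if a matrix function $M$ is Lipschitz and $M^{-1}$ is bounded, then $M^{-1}$ is Lipschitz. This follows from
\begin{equation}\label{eq:inverse}
M(w)^{-1}-M(w')^{-1}=M(w)^{-1}\big(M(w')-M(w)\big)M(w')^{-1}.
\end{equation}
In particular, $A$ is bounded by $1/\mu_z$ and is Lipschitz.

Proposition~\ref{prop:gap} applies to $f_3$, so $z(x,y)$ is Lipschitz, with Jacobians $Z_x$ and $Z_y$. For $r\in\{1,2\}$ and $u\in\{x,y\}$, the chain rule gives
\begin{equation}\label{eq:chain}
\nabla_u\big[f_r(x,y,z(x,y))\big]=\big(\nabla_uf_r-\nabla^2_{uz}f_3\,A\,\nabla_zf_r\big)(x,y,z(x,y)).
\end{equation}
The case $r=2$ contains the second identity in~\eqref{eq:exact}. It also shows that $\nabla\bar f$ is $C^1$ and Lipschitz, because the three factors in the product are $C^1$, bounded, and Lipschitz. Differentiating once more, with $dA=-A\,d(\nabla^2_{zz}f_3)\,A$, gives $\nabla^2_{yu}\bar f(x,y)=H_u(x,y,z(x,y))$.

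Hence Proposition~\ref{prop:gap} applies to $\bar f$ as well. The map $y(\cdot)$ is Lipschitz, with Jacobian $-BH_x$ evaluated at $(x,y(x),z(x))$, where $B$ is symmetric. Together with~\eqref{eq:chain} for $r=1$, the chain rule now gives the first identity in~\eqref{eq:exact}.

\section{Discussion on the convergence analysis}\label{app:discussion}

This appendix introduces the Lyapunov functions and states the two lemmas behind Theorem~\ref{th:main}. The optimality gaps of the three levels are the nonnegative functions
\[
\phi_1:=f(x)-f_*,\qquad \phi_2:=\bar f(x,y)-\bar f(x,y(x)),\qquad \phi_3:=f_3(x,y,z)-f_3(x,y,z(x,y)).
\]
An update at one level leaves the gaps of the levels above it unchanged. We sum the gaps from the bottom up:
\[
V_4:=0,\qquad V_\ell:=\phi_\ell+V_{\ell+1}\quad(\ell=3,2,1).
\]
Let $\nabla_1,\nabla_2,\nabla_3$ stand for $\nabla_x,\nabla_y,\nabla_z$. In both lemmas the point $w$ is fixed, expectations are taken over the samples of one update, and $\bar g_\ell:=\E[g_\ell]$. The first lemma says that $g_\ell$ estimates $\nabla_\ell\phi_\ell$ with a bias controlled by the lower gaps.

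\begin{lemma}[Smoothness, variance, and bias]\label{lem:dir}
Under Assumptions~\ref{as:smooth}--\ref{as:lower}, there is a constant $L\ge1$ such that $\|\nabla f\|^2\le L$ and, for $\ell=1,2,3$, the gradient $\nabla V_\ell$ is $L$-Lipschitz and
\[
\E\big[\|g_\ell-\bar g_\ell\|^2\big]\le L,\qquad \|\bar g_\ell-\nabla_\ell\phi_\ell\|^2\le L\,(V_{\ell+1}+\theta^2)\qquad\text{at every point }w.
\]
\end{lemma}

The second lemma says that an update makes the usual progress at its own level, at the price of slightly inflating the lower gaps.

\begin{lemma}[Descent at any level]\label{lem:step}
Under Assumptions~\ref{as:smooth}--\ref{as:lower}, let $w^+$ result from $w$ by one update at level $\ell$, and let $s$ be the step size of that level. If $s\le1/(2L)$, then
\[
\E[V_\ell(w^+)]\;\le\;\phi_\ell(w)-\frac s2\|\nabla_\ell\phi_\ell(w)\|^2+(1+3Ls)\,V_{\ell+1}(w)+L^2s^2.
\]
\end{lemma}

The proof of the theorem checks that the inner cycle preceding an update contracts $V_{\ell+1}$ enough to cancel the factor $1+3Ls$.

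\section{Convergence theory proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:dir}}

\begin{proof}
Call a function $M(w)$, with estimate $M^\xi$, \emph{regular} if $M$ is bounded and Lipschitz and
\[
\E\big[\|M^\xi\|^2\big]\le C,\qquad \|\E[M^\xi]-M\|\le C\theta.
\]
Sums, sub-blocks, and transposes of regular functions are regular. So is a product $MN$ of regular functions with independent estimates. Indeed, independence gives
\[
\E\big[\|M^\xi N^\xi\|^2\big]\le\E\big[\|M^\xi\|^2\big]\,\E\big[\|N^\xi\|^2\big],\qquad \E[M^\xi N^\xi]=\E[M^\xi]\,\E[N^\xi].
\]
The identity $M'N'-MN=(M'-M)N'+M(N'-N)$ then gives the bias bound when $M',N'$ are the two means, and the Lipschitz bound when they are the values at a second point.

The derivative of a Lipschitz map is bounded, so $\nabla f_1$, $\nabla_zf_2$, $\nabla^2f_2$, $\nabla^2f_3$, and $\nabla^3f_3$ are regular by Assumptions~\ref{as:smooth} and~\ref{as:noise}. The matrix $A$ is regular by~\eqref{eq:inverse} and Assumption~\ref{as:inv}. By~\eqref{eq:H}, it follows that $H_x$ is regular and $H_y$ is Lipschitz. Assumption~\ref{as:inv} gives $\|B\|\le b_{yy}+W_{yy}$, so $B$ is Lipschitz by~\eqref{eq:inverse}, and hence regular. Thus $G_1$ and $G_2-\nabla_yf_2$ are regular. The two remaining terms in~\eqref{eq:G}, $\nabla_yf_2$ and $\nabla_zf_3$, are Lipschitz and have unbiased estimates of bounded variance. Therefore, for each $\ell$,
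\begin{equation}\label{eq:oracle}
G_\ell\text{ is Lipschitz},\qquad \|\bar g_\ell-G_\ell\|\le C\theta,\qquad \E\big[\|g_\ell-\bar g_\ell\|^2\big]\le C.
\end{equation}

Since $G_1$ is regular and the solution maps are Lipschitz, \eqref{eq:exact} shows that $\nabla f$ is bounded and Lipschitz. The gradients $\nabla\phi_2$ and $\nabla\phi_3$ are Lipschitz by Proposition~\ref{prop:gap}, so each $\nabla V_\ell$ is Lipschitz.

Finally, $G_3=\nabla_3\phi_3$. Using~\eqref{eq:exact}, the bound $\|z-z(x)\|\le\|z-z(x,y)\|+C\|y-y(x)\|$, and~\eqref{eq:gap}, we also have
\begin{align*}
\|G_2-\nabla_2\phi_2\|^2&\le C\|z-z(x,y)\|^2\le CV_3,\\
\|G_1-\nabla_1\phi_1\|^2&\le C\big(\|y-y(x)\|^2+\|z-z(x,y)\|^2\big)\le CV_2.
\end{align*}
Combining these bounds with~\eqref{eq:oracle} and taking $L$ large enough completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
A function $V$ with an $L$-Lipschitz gradient satisfies $V(w+d)\le V(w)+\nabla V(w)^\top d+\frac L2\|d\|^2$. Set $p:=\nabla_\ell\phi_\ell(w)$ and $q:=\nabla_\ell V_{\ell+1}(w)$, so that $\nabla_\ell V_\ell(w)=p+q$. The variance bound of Lemma~\ref{lem:dir} gives
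\[
\E[V_\ell(w^+)]\le V_\ell(w)-s\,(p+q)^\top\bar g_\ell+\frac{Ls^2}{2}\big(\|\bar g_\ell\|^2+L\big).
\]
Since $Ls\le\frac12$ and $-q^\top\bar g_\ell\le\|q\|^2+\frac14\|\bar g_\ell\|^2$, completing the square yields
\begin{equation}\label{eq:raw}
\E[V_\ell(w^+)]\le V_\ell(w)-\frac s2\|p\|^2+s\Big(\frac12\|\bar g_\ell-p\|^2+\|q\|^2\Big)+\frac{L^2s^2}{2}.
\end{equation}
Now apply the first inequality of the proof to $V=V_{\ell+1}\ge0$ with $d=-\nabla V(w)/L$. This gives $\|q\|^2\le2LV_{\ell+1}(w)$. By Lemma~\ref{lem:dir} and $\theta^2\le s$, we also have $\|\bar g_\ell-p\|^2\le LV_{\ell+1}(w)+L^2s$. Substituting both bounds into~\eqref{eq:raw} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
If $\sqrt I<3L$, then~\eqref{eq:rate} follows from $\|\nabla f\|^2\le L\le3L^2/\sqrt I$. Assume then that $\sqrt I\ge3L$. Every step size $s$ satisfies $3Ls\le1$, so Lemma~\ref{lem:step} applies to every update. By~\eqref{eq:steps},
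\[
K\gamma=\sqrt K\beta,\qquad K\gamma^2=\beta^2,\qquad J\beta=\sqrt J\alpha,\qquad J\beta^2=\alpha^2.
\]
For a given portion of the algorithm, the superscripts ``in'' and ``out'' denote total expectations at its first and last points. We repeatedly use $1+r\le e^r$.

\textbf{(An LL cycle):} By Lemma~\ref{lem:step} with $\ell=3$ and~\eqref{eq:gap}, one LL update satisfies $\phi_3^\out\le e^{-\mu_z\gamma}\phi_3^\inn+L^2\gamma^2$. Over $K$ updates,
\begin{equation}\label{eq:LL}
\phi_3^\out\le e^{-\mu_z\sqrt K\beta}\,\phi_3^\inn+L^2\beta^2.
\end{equation}

\textbf{(An ML cycle):} Consider an LL cycle, which leaves $\phi_2$ unchanged, followed by one ML update. By Lemma~\ref{lem:step} with $\ell=2$, \eqref{eq:gap}, and~\eqref{eq:LL},
\begin{align*}
V_2^\out&\le e^{-\mu_y\beta}\phi_2^\inn+(1+3L\beta)\big(e^{-\mu_z\sqrt K\beta}\phi_3^\inn+L^2\beta^2\big)+L^2\beta^2\\
&\le e^{-\mu_y\beta}\,V_2^\inn+3L^2\beta^2,
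\end{align*}
because $\mu_z\sqrt K\ge3L+\mu_y$. Over $J$ repetitions,
\begin{equation}\label{eq:ML}
V_2^\out\le e^{-\mu_y\sqrt J\alpha}\,V_2^\inn+3L^2\alpha^2.
\end{equation}

\textbf{(A UL iteration):} Steps~1 and~2 of Algorithm~\ref{alg} leave $x^i$ and $\phi_1$ unchanged. By~\eqref{eq:LL}, Step~2 adds at most $L^2\alpha^2$ to the bound~\eqref{eq:ML}. Hence, by Lemma~\ref{lem:step} with $\ell=1$, the passage from $w^i$ to $w^{i+1}$ satisfies
\begin{align*}
V_1^\out&\le\phi_1^\inn-\frac\alpha2\E\big[\|\nabla f(x^i)\|^2\big]+(1+3L\alpha)\big(e^{-\mu_y\sqrt J\alpha}V_2^\inn+4L^2\alpha^2\big)+L^2\alpha^2\\
&\le V_1^\inn-\frac\alpha2\E\big[\|\nabla f(x^i)\|^2\big]+9L^2\alpha^2,
\end{align*}
because $\mu_y\sqrt J\ge3L$.

\textbf{(Telescoping):} Summing over $i$, and using $V_1\ge0$ and $I\alpha^2=1$, we obtain
\[
\frac\alpha2\sum_{i=0}^{I-1}\E\big[\|\nabla f(x^i)\|^2\big]\le V_1(w^0)+9L^2.
\]
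Dividing by $I\alpha/2=\sqrt I/2$ gives~\eqref{eq:rate}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
By~\eqref{eq:thresholds}, $\mu_y\sqrt\varsigma\ge L_{F_{yz}}^2/2\ge3L$, so $J\ge J_0$. If $K\ge K_0$, Theorem~\ref{th:main} applies. Otherwise $I\le\Xi(I,J)\le K<K_0$, and $\|\nabla f\|^2\le L\le L\sqrt{K_0/I}$.
\end{proof}

\section{The threshold on the number of ML iterations}

This appendix examines which Lipschitz constants may be inserted into the formula for $\varsigma$. It is not used in the preceding proofs. We first show that $\varsigma$ is a valid threshold for explicit constants that do not involve $L$.

\begin{proposition}[Explicit constants]\label{prop:explicit}
In Corollary~\ref{cor}, the condition $L_{F_{yz}}^2\ge6L$ can be replaced by the following two: $L_y\ge\sup\|\nabla^2_{xy}\bar f\|/\mu_y$, and $y\mapsto G_1(x,y,z(x,y))$ is $L_{F_{yz}}$-Lipschitz for every $x$.
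\end{proposition}

\begin{proof}
Since $\nabla f$ is bounded, we may assume that $I$ exceeds any given constant. As $K\ge IJ$, the bounds~\eqref{eq:LL} and~\eqref{eq:ML} then hold, their proofs having made no use of $J\ge J_0$.

Let $a:=2/\mu_y$ and $d:=\|y-y(x)\|$, so that $d^2\le a\phi_2$. Repeat the derivation of~\eqref{eq:raw} for a UL update, with $U:=\phi_1+aV_2$ in place of $V_1$. Now $p=\nabla f(x)$, $q=a\nabla_xV_2$, and the last term becomes $C\alpha^2$. Using~\eqref{eq:oracle}, \eqref{eq:gap}, $\|\nabla\phi_3\|^2\le2L\phi_3$, and $\nabla_x\phi_2=\nabla_x\bar f(x,y)-\nabla_x\bar f(x,y(x))$, we find
\[
\|\bar g_1-p\|\le L_{F_{yz}}d+C\big(\sqrt{\phi_3}+\theta\big),\qquad \|q\|\le2L_yd+C\sqrt{\phi_3}.
\]
By~\eqref{eq:thresholds}, $\kappa:=\mu_y\sqrt\varsigma$ is strictly larger than $\frac12L_{F_{yz}}^2+4L_y^2$. Young's inequality therefore gives $\frac12\|\bar g_1-p\|^2+\|q\|^2\le\kappa d^2+C(\phi_3+\theta^2)$, and so
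\[
\E[U(w^+)]\le\phi_1-\frac\alpha2\|\nabla f\|^2+a\big[(1+\kappa\alpha)\phi_2+(1+C\alpha)\phi_3\big]+C\alpha^2.
\]
Since $\sqrt K\beta\ge1$, the contraction factor in~\eqref{eq:LL} for Step~2 is at most $e^{-\mu_z}$, which cancels $1+C\alpha$ for large $I$. Since $\mu_y\sqrt J\ge\kappa$, the factor in~\eqref{eq:ML} for Step~1 cancels $1+\kappa\alpha$. At iteration $i$, the expression in square brackets thus has expectation at most $\E[V_2(w^i)]+C\alpha^2$. Hence
\[
\E[U(w^{i+1})]\le\E[U(w^i)]-\frac\alpha2\E\big[\|\nabla f(x^i)\|^2\big]+C\alpha^2,
\]
and telescoping finishes the proof.
\end{proof}

The condition on $L_{F_{yz}}$ in Proposition~\ref{prop:explicit} cannot be dropped. It does not arise in~\cite{GKV} because the proof of Lemma~B.2 of that paper treats the LL updates as contracting toward $z(x)$, whereas they contract toward $z(x,y)$.

\begin{example}[Failure for arbitrary valid constants]\label{ex}
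Fix a smooth, compactly supported $h:\R^2\to\R$ with $h(x,v)=-10x^2+\frac{21}2v^2$ on the square $[-1,1]^2$. For $c\ge1$, take
\[
f_1=h(x,z/c),\qquad f_2=\tfrac12(y-x)^2,\qquad f_3=\tfrac12(z-cy)^2,
\]
with exact derivatives. Assumptions~\ref{as:smooth}--\ref{as:lower} hold, with $z(x,y)=cy$, $y(x)=x$, $G_2=y-x$, and $G_1=(\partial_xh+\partial_vh)(x,z/c)$. For $|x|\le1$, we have $\nabla f(x)=x$.

We may take $L_y=1$ and $L_{F_{yz}}=\cO(1/c)$, with $L_{\nabla y}$ and $W_{zz}$ arbitrarily small. In the notation of~\cite{GKV}, with the Lipschitz constant of $f_2$ read as a bound on $\nabla_zf_2$, we have $\Gamma=\rho-2\hat\omega^2\bar\beta_1^2-\bar\beta_1$. Here $\rho=1$, $\hat\omega$ is proportional to $W_{zz}$, and $\bar\beta_1=\frac12$ for small $\hat\omega$. Thus $\varsigma$ can be made arbitrarily close to $256$. Fix $c$ and these constants so that $\varsigma\le400$, and let $J=400$.

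A bound that is uniform in $K$ must persist as $K\to\infty$ with $I$ fixed. In this limit $(1-\gamma)^K\to0$, so the LL cycles become exact. Inside the square, the iteration is then
\[
y^{i+1}=x^i+(1-\alpha/20)^{400}(y^i-x^i),\qquad x^{i+1}=x^i+\alpha(20x^i-21y^{i+1}).
\]
This is a linear recursion in $(x^i,y^i)$ with matrix
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix}+\alpha\begin{pmatrix}20&-21\\20&-20\end{pmatrix}+\cO(\alpha^2).
\]
Its eigenvalues are $\lambda=1+\sqrt{-20}\,\alpha+\cO(\alpha^2)$ and $\bar\lambda$, and its eigenvectors converge to a basis as $\alpha\to0$. Since $|\lambda|=1+\cO(1/I)$, the powers $|\lambda|^i$ with $i\le I$ lie between two positive constants.

Start from $(x^0,y^0)=(\delta,0)$ with $\delta>0$ small and fixed. For all large $I$, the iterates stay in the square, and $x^i=\operatorname{Re}(b\lambda^i)$ for some complex $b$ with $|b|\ge\delta$. Therefore
\[
\frac1I\sum_{i=0}^{I-1}|\nabla f(x^i)|^2\;\ge\;\frac{|b|^2}{2I}\bigg(\sum_{i=0}^{I-1}|\lambda|^{2i}-\Big|\sum_{i=0}^{I-1}\lambda^{2i}\Big|\bigg).
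\]
The first sum on the right is at least a positive multiple of $I$, and the second is $\cO(1/|1-\lambda^2|)=\cO(\sqrt I)$. The left-hand side thus stays bounded away from zero, although $J/\sqrt I\to0$.
\end{example}

\end{document}
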